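# The Crash Probability of $f$-Divergence Imitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often an imitation learner crashes when its demonstrators rarely do. The expert is a mixture of $k$ Markov policies and crashes with probability $\varepsilon$. The learner exactly minimizes a trajectory $f$-divergence over all Markov policies, so every mode is available to it. We determine its worst-case crash probability, to leading order as $\varepsilon\to0$, for the standard divergences. Under deterministic dynamics, reverse KL, Jensen–Shannon and squared Hellinger all give exactly $k\varepsilon$, the price of copying one mode. A single random transition raises this to $(1+o(1))\log k/\log(1/\varepsilon)$ for reverse KL. For the other two it raises it to a constant: $0.311\ldots$ and $0.292\ldots$ when $k=2$. Among all differentiable, strictly convex $f$, forward KL (behavior cloning) is the only one whose crash probability is $O(\varepsilon)$.

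**Keywords:** imitation learning, $f$-divergence, multi-modal demonstrations, safety

## 1 Introduction

Ke et al. [1] formulate imitation as minimizing an $f$-divergence between trajectory distributions. For multi-modal demonstrations they recommend reverse KL on grounds of safety: a learner that cannot represent every mode should settle on some of them and avoid the space in between. Real demonstrators, however, also fail occasionally. If they crash with probability $\varepsilon$, how often can the divergence minimizer crash?

Consider two equally likely drivers, one who always steers left and one who always steers right. After a first turn, on 6% of runs, the car meets a tree in a state that does not reveal which turn was taken. Each driver passes the tree on their usual side, except that once in 60,000 encounters they go straight. The expert therefore crashes once in a million runs.

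Copying one driver costs $\log 2\approx0.693$ in reverse KL. A Markov learner that imitates both drivers at the first turn cannot steer at the tree without sometimes combining a left with a right, which has infinite cost. It can go straight, at cost $0.06\log 60000\approx0.660$. So the reverse KL optimum hits every tree it meets. Behavior cloning on the same data crashes once in a million runs.

We show that this example is asymptotically the worst possible for reverse KL, and we find the worst case for the other standard divergences (Table 1). The main tool is to separate the part of a crash decided by actions from the part decided by transitions. Optimality of the learner constrains the first part, and the second has the same conditional law for learner and expert.

Our contributions are:

1. Under deterministic dynamics, the usual mode-seeking divergences visit no state more than $k$ times as often as the expert does. This is tight (Section 4).
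2. Under stochastic dynamics, we find the worst-case crash probability with its sharp leading constant, uniformly over horizons and state spaces (Section 5).
3. Forward KL is the only differentiable, strictly convex generator that amplifies crash probabilities by a bounded factor (Section 6).

| Divergence | Deterministic dynamics | Stochastic dynamics |
|---|---|---|
| Power, $\alpha=-\gamma<0$ | $k\varepsilon$ | $\big((k^\gamma-1)\varepsilon^\gamma\big)^{1/(1+\gamma)}$ |
| Reverse KL ($\alpha=0$) | $k\varepsilon$ | $\log k/\log(1/\varepsilon)$ |
| Power, $0<\alpha<1$ (Hellinger: $\alpha=\frac12$) | $k\varepsilon$ | $1-k^{-\alpha}$ |
| Forward KL ($\alpha=1$) | $\varepsilon$ | $\varepsilon$ |
| Power, $\alpha>1$ ($\chi^2$: $\alpha=2$) | $1$ | $1$ |
| Jensen–Shannon | $k\varepsilon$ | $1-\frac12\log_2(1+\frac1k)-\frac1{2k}\log_2(1+k)$ |
| Total variation | $1-1/k$ | $1-1/k$ |

*Table 1. Worst-case crash probability, up to a factor $1+o(1)$, for fixed $k\ge2$ as $\varepsilon\to0$. The forward KL row is classical.*

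## 2 Related Work

The divergence view of imitation is due to Ke et al. [1] and Ghasemipour et al. [2], building on GAIL [3]. Later work bounds the learner's loss in return by its divergence from the expert [4, 5]. Rohatgi et al. [6] and Liu et al. [7] show how to compete with the best policy of a misspecified class in trajectory Hellinger distance and in reverse KL, respectively. We ask what that best policy does. Its divergence from a mixture is generally a constant, so a bound that uses only the value of the divergence cannot yield Theorem 1 or the sharp constants of Theorem 3.

Mode-seeking has been studied mainly for static distributions. Minka [8] describes it for the power family, and notes that within this family matching marginals is particular to forward KL. Li and Farnia [9] give conditions on $f$ under which a unimodal fit finds a mode of a mixture. For mean-field variational inference, a bound on the fitted marginals by a multiple of the true ones appears in Lee [10]. Theorem 1 extends this type of bound from product distributions to deterministic MDPs and to other divergences. Our remaining results show that it does not extend to stochastic MDPs.

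Di et al. [11] study distillation from several teachers. They show that minimizing the *average* reverse KL to the teachers produces a geometric mean, which suppresses responses that any one teacher finds very unlikely. The same effect acts at the tree in our example. Our objective is the divergence to the *mixture*, so the learner can always escape by copying one teacher at cost at most $\log k$. The competition between these options determines the rate.

Finally, every history-dependent policy has a Markov policy with the same state-action marginals [12, 13]. This gives the forward KL row of Table 1. To our knowledge, the other worst-case rates and the converse in Theorem 4 are new.

## 3 Problem Formulation

**Preliminaries.** An MDP has finitely many states in layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_T$, and finitely many actions at each non-terminal state. Transitions go from one layer to the next. A random start is modeled by a first step with a single action. We describe examples as acyclic graphs, which become layered after inserting single-action states.

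Some terminal states are *crash states*, and $C$ is the event of ending in one. A Markov policy $\pi$ induces a distribution $\rho_\pi$ on trajectories $\tau=(s_0,a_0,\dots,s_T)$. The expert draws one of $k\ge2$ Markov *demonstrators* and follows it for the whole episode:
$$P=\sum_{i=1}^k w_i\,\rho_{\pi_i}.$$
For the learner we write $Q=\rho_\pi$ and $L(\tau)=P(\tau)/Q(\tau)$. We abbreviate $\mathbb E[X\mathbf 1_E]$ to $\mathbb E[X;E]$.

**The divergences.** For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, let
$$D_f(P,Q)=\sum_\tau \Psi\big(P(\tau),Q(\tau)\big),\qquad \Psi(p,q)=q\,f(p/q).$$
As usual, $f(0)=f(0+)$, $\Psi(0,0)=0$ and $\Psi(p,0)=p f'(\infty)$, where $f'(\infty)=\lim_{u\to\infty}f(u)/u$. Then $\Psi$ is lower semicontinuous. Adding a multiple of $u-1$ to $f$ does not change $D_f$.

We call $f$ *regular* if it is differentiable and strictly convex. We call it *mode-seeking* if $f'(\infty)<\infty$, so that dropping a mode has finite cost (compare [9]). In that case we normalize $f'(\infty)=0$. Then $f$ is nonincreasing, strictly so if regular, and $D_f(P,Q)=\mathbb E_Q f(L)$.

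The power family is
$$f_\alpha(u)=\frac{1-u^\alpha}{\alpha}\ \ (\alpha<1,\ \alpha\ne0),\qquad f_0(u)=-\log u,\qquad f_1(u)=u\log u,\qquad f_\alpha(u)=u^\alpha-1\ \ (\alpha>1).$$
Up to scaling, Jensen–Shannon and total variation have the normalized generators
$$f_{\rm JS}(u)=1-\frac{(1+u)\log(1+u)-u\log u}{2\log2},\qquad f_{\rm TV}(u)=(1-u)_+ .$$

**Worst-case crash probability.** A policy is *$f$-optimal* if it minimizes $D_f(P,\rho_\pi)$ over all Markov policies and the minimum is finite. The minimum is attained by compactness. For $0<\varepsilon<1$, define
$$R_f(\varepsilon,k)=\sup\big\{\rho_\pi(C):\ \pi\text{ is $f$-optimal},\ P(C)\le\varepsilon\big\}.$$
The supremum ranges over all MDPs and all mixtures of $k$ demonstrators. Restricting to deterministic transitions defines $R_f^{\rm det}(\varepsilon,k)$. Both quantities are nondecreasing in $\varepsilon$.

We use two facts about mode-seeking $f$ throughout. Copying the heaviest demonstrator gives $L\ge1/k$, so every $f$-optimal policy satisfies
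$$D_f(P,Q)\le f(1/k).\tag{1}$$
Also, Jensen's inequality and monotonicity give, for any $Q$ and any event with $Q(E)>0$,
$$\mathbb E_Q[f(L);E]\ge Q(E)\,f\!\left(\frac{P(E)}{Q(E)}\right),\qquad\text{and hence}\qquad D_f(P,Q)\ge f\big(P(\operatorname{supp}Q)\big).\tag{2}$$

## 4 Deterministic Dynamics

Copying the heaviest demonstrator visits each state at most $k$ times as often as the expert does. An $f$-optimal policy may combine pieces of several demonstrators, but under deterministic dynamics it has the same guarantee.

**Theorem 1** (Proof in Appendix B)**.** *Let $f=f_\alpha$ with $\alpha<1$, or $f=f_{\rm JS}$. Under deterministic dynamics, every $f$-optimal policy satisfies $Q(\text{visit }s)\le k\,P(\text{visit }s)$ for every state $s$. Moreover,*
$$R^{\rm det}_f(\varepsilon,k)=\min\{1,k\varepsilon\}.$$

Total variation and the powers above KL fail even in this setting.

**Proposition 1** (Proof in Appendix B)**.** *For $\alpha>1$ we have $R^{\rm det}_{f_\alpha}(\varepsilon,k)=R_{f_\alpha}(\varepsilon,k)=1$. For total variation,*
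$$1-\frac1k\le R^{\rm det}_{f_{\rm TV}}(\varepsilon,k)\le R_{f_{\rm TV}}(\varepsilon,k)\le1-\frac1k+\varepsilon .$$

## 5 Stochastic Dynamics

With random transitions, an action that usually gives a good imitation can sometimes lead to a state where the learner has forgotten which demonstrator it was following. How often the optimum accepts this depends on $f(0)$, the penalty for a trajectory that the expert never produces. In both lower bounds below, only the first transition is random, and each demonstrator individually crashes with probability at most $\varepsilon$.

### 5.1 Infinite penalty: reverse KL

**Theorem 2** (Proof in Appendix C)**.** *Let $f$ be regular and mode-seeking, with $f(0)=\infty$. For $\varepsilon<1/k$, let $\delta_*\in(\varepsilon,1)$ be the unique solution of*
$$\delta_*\,f(\varepsilon/\delta_*)=f(1/k),$$
*and put $c=|f'(1)|/f(1/k)$. Then $\delta_*\to0$ as $\varepsilon\to0$, and whenever $c\delta_*<1$,*
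$$\delta_*\le R_f(\varepsilon,k)\le\frac{\delta_*}{1-c\delta_*}.$$
*The lower bound holds with horizon two.*

For reverse KL the equation is $\delta_*\log(\delta_*/\varepsilon)=\log k$. Therefore
$$R_{f_0}(\varepsilon,k)=(1+o(1))\frac{\log k}{\log(1/\varepsilon)}.$$
To guarantee crash probability $\delta$, reverse KL thus needs demonstrators whose crash probability is exponentially small in $1/\delta$. For $\alpha=-\gamma<0$ the equation is $\delta_*^{1+\gamma}\varepsilon^{-\gamma}-\delta_*=k^\gamma-1$, which gives the first row of Table 1.

The lower bound does not require exact optimization. In the example, every policy that scores better than copying one demonstrator has the stated crash probability.

### 5.2 Finite penalty: Jensen–Shannon and Hellinger

**Theorem 3** (Proof in Appendix D)**.** *Let $f$ be regular and mode-seeking, with $f(0)<\infty$. For every $\varepsilon>0$,*
$$R_f(\varepsilon,k)\ge\frac{f(1/k)}{f(0)}.$$
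*If $f=f_\alpha$ with $0<\alpha<1$, or $f=f_{\rm JS}$, then*
$$\lim_{\varepsilon\to0}R_f(\varepsilon,k)=\frac{f(1/k)}{f(0)}.$$

For two demonstrators the limit is $\frac32-\frac34\log_23=0.311\ldots$ for Jensen–Shannon and $1-2^{-1/2}=0.292\ldots$ for Hellinger. Both limits tend to one as $k\to\infty$. Data processing, that is, (1) and (2), gives only the upper bound $1/2$ when $k=2$. The sharp constants also use the first-order conditions for optimality and the fact that learner and expert share the dynamics.

## 6 Only Forward KL Has Bounded Amplification

Minimizing forward KL means maximizing $\mathbb E_P\sum_t\log\pi(a_t|s_t)$. At every state that the expert visits, the solution is the expert's conditional action distribution given that state. By induction over layers, learner and expert have the same state-action marginals [12]. Hence $R_{f_1}(\varepsilon,k)=\varepsilon$.

One might hope that a slight change to forward KL would cost only a constant factor. The next result rules this out. It does not assume that $f$ is mode-seeking.

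**Theorem 4** (Proof in Appendix E)**.** *Let $f$ be regular and not of the form $a\,u\log u+b(u-1)$. For every $M$ there is an MDP with two equally weighted demonstrators in which $f$-optimal policies exist and all of them satisfy $Q(C)>M\,P(C)>0$.*

*Consequently, for regular $f$ and any $k\ge2$, $\sup_\varepsilon R_f(\varepsilon,k)/\varepsilon$ is finite if and only if $D_f$ is a positive multiple of forward KL.*

In the construction, one demonstrator visits certain states so often that it fixes the learner's behavior there. The other rarely enters a branch that leads to those states. The resulting mismatch biases the learner's earlier choices in that branch, and random transitions let the biases multiply.

## 7 Discussion

The safety argument for mode-seeking in [1] holds in a sharp form under deterministic dynamics. Under stochastic dynamics, the minimizer can be much less safe than every demonstrator, although it could have copied any of them. A fixed window of past states and actions does not help. Placing a long enough chain of single-action states before each decision state makes that window uninformative.

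The algorithms in [1] replace the trajectory divergence by a lower bound, the divergence between average state-action distributions. In our setting the replacement removes the amplification. By [12] its minimum is zero, so for regular $f$ its minimizers crash exactly as often as the expert. In particular, our Jensen–Shannon result concerns the trajectory objective, and does not apply to GAIL's objective.

The guarantee for behavior cloning needs the full Markov class and a hazard recorded in the state. It does not cover the restricted classes used in [1], or hazards such as switching between modes. The upper bound of Theorem 2, in contrast, holds for every event.

Our results concern population objectives. In Theorem 3 we do not bound the horizon needed, and the objective's preference for crashing becomes slight as $\varepsilon\to0$. For generators with finite penalty other than those named there, we have proved only the lower bound.

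# Appendix

## A Optimality Conditions and Corridors

We first give one tool for upper bounds and one for lower bounds. For regular $f$, define
$$\varphi(u)=uf'(u)-f(u),\qquad \varphi(0)=-f(0),$$
so that $\partial_q\Psi(p,q)=-\varphi(p/q)$ for $q>0$.

**Lemma 1** (Optimality)**.** *Let $f$ be regular and let $\pi$ be $f$-optimal. Suppose $\sum_a\pi(a|s)\beta(s,a)=0$ at every non-terminal state. Then $Z=\sum_t\beta(s_t,a_t)$ satisfies*
$$\mathbb E_Q Z=0\qquad\text{and}\qquad\mathbb E_Q[\varphi(L)Z]=0 .$$

*Proof.* The first identity follows by conditioning on $s_t$. For small $|h|$, $\pi_h(a|s)=\pi(a|s)(1+h\beta(s,a))$ is a Markov policy with the same support as $\pi$. The derivative of $\rho_{\pi_h}(\tau)$ at $h=0$ is $Q(\tau)Z(\tau)$. If $f(0)=\infty$, finiteness of the optimum ensures that $L>0$ on the support of $Q$. Thus $D_f(P,\rho_{\pi_h})$ is differentiable at zero, with derivative $-\mathbb E_Q[\varphi(L)Z]$. This derivative vanishes by optimality. ∎

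A *corridor of length $n$* is a sequence of states $c_1,\dots,c_n$, each with actions $1,\dots,k$. For $t<n$, every action at $c_t$ leads to $c_{t+1}$. The destination after $c_n$ may depend on the action. Demonstrator $i$ plays $i$ throughout.

**Lemma 2** (Corridors)**.** *For a Markov policy let $z_i=\prod_t\pi(i|c_t)$. Then $z_iz_j\le4^{-n}$ for $i\ne j$, and $\min_iz_i\le k^{-n}$.*

*Proof.* By the AM–GM inequality, $\pi(i|c_t)\pi(j|c_t)\le1/4$ and $\prod_i\pi(i|c_t)\le k^{-k}$. Multiply over $t$. ∎

**Passing to the limit.** We will let $n\to\infty$ in families where $P$ has a fixed finite list of atoms, with masses independent of $n$. Merging the trajectories of $P$-mass zero into finitely many outcomes does not change $D_f$. The optimal distributions $Q_n$ then live on a fixed finite set, and we may take a subsequential limit $Q_\infty$. It has two properties:

- By lower semicontinuity, an upper bound on $D_f(P,Q_n)$ that holds for all $n$ also holds for $Q_\infty$.
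- By Lemma 2, if trajectories of two different demonstrators pass through a common corridor, then $Q_\infty$ gives positive mass to at most one of them.

In all examples, demonstrators act arbitrarily at states they never visit.

## B Proofs for Deterministic Dynamics

**Lemma 3.** *For the generators of Theorem 1, $\varphi$ is concave and strictly increasing, and every $f$-optimal policy satisfies $\mathbb E_Q\varphi(L)\ge\varphi(1/k)$.*

*Proof.* For $f_\alpha$ we have $\varphi=-1-(1-\alpha)f_\alpha$. For $f_{\rm JS}$ we have $\varphi(u)=-1+\frac12\log_2(1+u)$. This proves the first claim.

In both cases $-f=G\circ\varphi$ with $G$ concave and strictly increasing. For $f_\alpha$ the function $G$ is affine. For $f_{\rm JS}$,
$$G'(\varphi(u))=(1+u)\log(1+1/u),$$
which is positive and has derivative $\log(1+1/u)-1/u<0$ in $u$. By Jensen's inequality and (1),
$$G\big(\mathbb E_Q\varphi(L)\big)\ge-\mathbb E_Qf(L)\ge-f(1/k)=G\big(\varphi(1/k)\big).\qquad∎$$

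**Proof of Theorem 1.** *Upper bound.* Fix a state in layer $m$, and let $E$ be the event of visiting it. Assume $Q(E)>0$. On layers up to $m$, let $H(s)$ be the probability of visiting that state when $\pi$ is started at $s$. On earlier layers, define $H(s,a)$ likewise, with first action $a$.

Set $\beta(s,a)=H(s,a)-H(s)$ before layer $m$, and $\beta=0$ from layer $m$ on. Determinism gives $H(s_t,a_t)=H(s_{t+1})$, so the sum in Lemma 1 telescopes to $Z=\mathbf 1_E-Q(E)$. That lemma therefore gives $\mathbb E_Q[\varphi(L)\mid E]=\mathbb E_Q\varphi(L)$. Since $\mathbb E_Q[L\mid E]\le P(E)/Q(E)$, Lemma 3 yields
$$\varphi\!\left(\frac{P(E)}{Q(E)}\right)\ge\mathbb E_Q[\varphi(L)\mid E]\ge\varphi(1/k).$$
Thus $Q(E)\le kP(E)$. Summing over crash states gives $Q(C)\le k\varepsilon$.

*Lower bound.* By monotonicity it suffices to treat $\varepsilon<1/k$. Give demonstrator 1 weight $w\in(1/k,1)$, and give the others equal weights, which are smaller than $w$. Start with a corridor of length $n$. At its last state, action 1 leads to a choice between a crash and a safe ending, and the other actions end safely. Demonstrator 1 chooses the crash with probability $\varepsilon/w$, so $P(C)=\varepsilon$.

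Copying demonstrator 1 costs $f(w)$. A limit $Q_\infty$ charges the trajectories of at most one demonstrator, so $\mathbb E_{Q_\infty}L\le w$. Hence
$$f(w)\ge\mathbb E_{Q_\infty}f(L)\ge f(\mathbb E_{Q_\infty}L)\ge f(w).$$
Strict convexity and strict monotonicity force $L=w$ almost surely. The support of $Q_\infty$ then has $P$-mass $w$, so $Q_\infty=\rho_{\pi_1}$. Its crash probability is $\varepsilon/w$. Let $w\downarrow1/k$. ∎

**Proof of Proposition 1.** Use equal weights. The initial state has two actions. The first leads through a corridor of length $n$ to a safe ending. The second leads through a corridor of length $m$ to a crash. Every demonstrator takes the second with probability $\varepsilon$. Let $q$ be the learner's probability of taking it, and let $z_i$ refer to the second corridor.

*The case $\alpha>1$.* Take $n=0$. Up to an additive constant, the objective is
$$(1-\varepsilon)^\alpha(1-q)^{1-\alpha}+\varepsilon^\alpha q^{1-\alpha}\sum_i k^{-\alpha}z_i^{1-\alpha}.$$
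The minimum $A_m$ of the last sum is finite, and $A_m\ge k^{-\alpha}k^{m(\alpha-1)}$ by Lemma 2. Differentiating in $q$ gives $q/(1-q)=\varepsilon A_m^{1/\alpha}/(1-\varepsilon)$ at the optimum. Thus $q\to1$ as $m\to\infty$.

*Total variation.* The upper bound follows from $Q(C)-P(C)\le D_{f_{\rm TV}}(P,Q)\le1-1/k$.

For the lower bound, fix $m$ with $k^{-m}<\varepsilon/k$. The learner maximizes the overlap $\sum_\tau\min\{P(\tau),Q(\tau)\}$. For given $q$, the best overlap on the crash branch is the continuous function
$$W(q)=\max_\pi\sum_i\min\{\varepsilon/k,\ qz_i\}.$$
We claim that $W$ is strictly increasing. Given $q<q'$, choose $\eta\in(0,1]$ with $q'(1-\eta)^m=q$. At each corridor state, mix a maximizer for $q$ with the uniform distribution, giving the latter weight $\eta$. The new products satisfy $q'z_i'>qz_i$ for all $i$. By Lemma 2, some $qz_i$ is below $\varepsilon/k$, so the overlap strictly increases.

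On the safe branch, Lemma 2 shows that the best overlap is within $k2^{-n}$ of $\min\{(1-\varepsilon)/k,\,1-q\}$. As $n\to\infty$, every limit point of optimal values of $q$ therefore maximizes
$$\min\{(1-\varepsilon)/k,\,1-q\}+W(q).$$
This function is strictly increasing on $[0,1-1/k]$, so every such limit point is at least $1-1/k$. ∎

## C Proof of Theorem 2

The function $\delta\mapsto\delta f(\varepsilon/\delta)$ is continuous and strictly increasing on $[\varepsilon,1]$. It runs from $0$ to $f(\varepsilon)>f(1/k)$, so $\delta_*$ is well defined. For fixed $\delta$ it tends to infinity as $\varepsilon\to0$, so $\delta_*\to0$.

*Lower bound.* Fix $\delta\in(\varepsilon,\delta_*)$ and use equal weights. The initial state has actions $1,\dots,k$, and demonstrator $i$ plays $i$. Every action leads to a safe ending with probability $1-\delta$, and to a common state $d$ with probability $\delta$. At $d$, actions $1,\dots,k$ end safely and one further action crashes. There, demonstrator $i$ crashes with probability $\varepsilon/\delta$ and otherwise plays $i$.

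The policy that is uniform initially and always crashes at $d$ has divergence $\delta f(\varepsilon/\delta)<f(1/k)$.

Now consider a policy with finite divergence that plays a safe action $j$ at $d$ with positive probability. Since $f(0)=\infty$, it must play $j$ initially with probability one. Its support then has $P$-mass at most $1/k$, so its divergence is at least $f(1/k)$ by (2).

Thus every policy with divergence below $f(1/k)$, including every optimal one, crashes with probability $\delta$. Let $\delta\uparrow\delta_*$.

*Upper bound.* Let $\pi$ be optimal, and suppose $\delta=Q(C)\ge\delta_*$. By (2),
$$\mathbb E_Q[f(L);C]\ge\delta f(\varepsilon/\delta)\ge\delta f(\varepsilon/\delta_*)=\frac{\delta}{\delta_*}f(1/k).$$
We also have $\mathbb E_Q[L-1;C^c]\le1-(1-\delta)=\delta$. The tangent to $f$ at one therefore gives
$$\mathbb E_Q[f(L);C^c]\ge f'(1)\,\mathbb E_Q[L-1;C^c]\ge-|f'(1)|\,\delta .$$
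Adding the two bounds and applying (1) yields $1\ge\delta/\delta_*-c\delta$. ∎

## D Proof of Theorem 3

### D.1 Lower bound

Fix $0<\delta<f(1/k)/f(0)$. By monotonicity of $R_f$, we may take $\varepsilon<\delta$ so small that
$$\delta f(0)<f(1/k+\varepsilon).\tag{3}$$
Put $r=\varepsilon/\delta$. Use equal weights and corridors $K_0,K_1,\dots,K_k$ of length $n$, placed in this order in time. Connect them as follows.

- Initially, demonstrator $i$ plays action $i$. This action leads to $K_i$ with probability $1-\delta$, and to a common state $d$ with probability $\delta$.
- At $d$, one action crashes and the other leads to $K_0$. Every demonstrator crashes there with probability $r$.
- At the last state of $K_j$, action $i$ ends safely if $i=j$. Otherwise it leads to the next corridor whose index differs from $i$, or ends safely if there is none.

Demonstrator $i$ has three trajectories: a *direct* one through $K_i$, a crash, and a *detour* through every corridor except $K_i$. For $j\ne i$, the detour of $i$ shares $K_j$ with the direct trajectory of $j$, and shares $K_0$ with the detour of $j$.

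Consider the policy that is uniform initially, plays $j$ in $K_j$ for $j\ge1$, and crashes at $d$. Its divergence is $\delta f(r)$.

Take a limit $Q_\infty$ of optimal distributions as in Appendix A. Merge the $P$-null trajectories into two outcomes, according to whether they visit $d$. We may assume that the probability of the crash action at $d$ converges to some $x\in[0,1]$. We have $D_f(P,Q_\infty)\le\delta f(r)$.

Suppose $Q_\infty$ charges the detour of some demonstrator. Then it charges no safe trajectory of any other demonstrator, so its support has $P$-mass at most $1/k+\varepsilon$. By (2) and (3), its divergence exceeds $\delta f(0)\ge\delta f(r)$, a contradiction.

So $Q_\infty$ charges no detour. The outcomes avoiding $d$ have mass $1-\delta$ under both $P$ and $Q_\infty$. The crashes have masses $\delta r$ and $\delta x$. The remaining mass $\delta(1-x)$ of $Q_\infty$ lies on a $P$-null outcome. By (2),
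$$D_f(P,Q_\infty)\ge\delta\big(xf(r/x)+(1-x)f(0)\big),$$
where the first term is zero if $x=0$. If $0<x<1$, the right side exceeds $\delta f(r)$ by strict convexity. If $x=0$, it does so by strict monotonicity. Hence $x=1$, and the crash probabilities converge to $\delta$. Let $\delta\uparrow f(1/k)/f(0)$. ∎

### D.2 Upper bound

Let $g=1-f/f(0)$. This function is concave and increasing, with $g(0)=0$ and $g(1)=1$. Define
$$\theta=1-g'(1)\in(0,1),\qquad \ell(u)=\theta+(1-\theta)u,\qquad \psi(u)=\frac{g(u)-ug'(u)}{\theta},\qquad\psi(0)=0.$$
Here $\ell$ is the tangent to $g$ at one. The function $\psi$ is an affine function of $\varphi$, and $0\le\psi\le g/\theta$.

**Lemma 4.** *For $f_\alpha$ with $0<\alpha<1$, and for $f_{\rm JS}$,*
$$g(u)+\psi(u)\log x\le x\,\ell(u)\qquad\text{for all }u\ge0,\ x>0.$$

*Proof.* For $f_\alpha$ we have $g(u)=\psi(u)=u^\alpha\le\ell(u)$, and the claim follows from $1+\log x\le x$.

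For $f_{\rm JS}$ we have $\ell(u)=(1+u)/2$ and $\psi(u)=\log_2(1+u)$. Put $p=1/(1+u)$. Then $g/\ell=h(p)$, the binary entropy in bits, and $\psi/\ell=y(p):=-2p\log_2p$. After dividing by $\ell$ and optimizing over $x$, the claim becomes
$$F(p):=y-y\log y-h(p)\ge0 .$$
The function $F$ extends continuously to $[0,1]$, with $F(0)=F(1)=F(\frac12)=F'(\frac12)=0$. Writing $t=-\log p$ and differentiating twice gives
$$F''(p)=\frac{\kappa(t)}{p\log2},\qquad \kappa(t)=2\log\frac{2te^{-t}}{\log 2}-\frac{2(1-t)^2}{t}+\frac1{1-e^{-t}} .$$
Using $\sinh v\ge v$ and $\coth v\le1+1/v$, we get
$$\kappa''(t)=-\frac2{t^2}-\frac4{t^3}+\frac{\coth(t/2)}{4\sinh^2(t/2)}\le-\frac1{t^2}-\frac2{t^3}<0 .$$
Also $\kappa(\log2)=2-2(1-\log2)^2/\log2>0$. Hence $\{F''>0\}$ is an interval containing $\frac12$, and $F\ge0$ on its closure by convexity. On each remaining interval, $F$ is concave with nonnegative values at both endpoints. Therefore $F\ge0$ on $[0,1]$. ∎

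Let $\pi$ be optimal and $\delta=Q(C)$. We use a multiplicative version of the decomposition of a return into action and transition terms (see [14] for the additive one).

Put $\xi=g(\varepsilon)\in(0,1)$. Let $Y=\xi$ on $C$ and $Y=1$ otherwise. Let $H(s)$ and $H(s,a)$ be the expected values of $Y$ under $\pi$, started from $s$ and from $(s,a)$. They are defined at all states and actions, and lie in $[\xi,1]$. Then $Y=BN$, where
$$B=\prod_t\frac{H(s_t,a_t)}{H(s_t)},\qquad N=H(s_0)\prod_t\frac{H(s_{t+1})}{H(s_t,a_t)} .$$

*The transition part.* Under any policy, each ratio in $N$ has conditional mean one given the trajectory up to $a_t$. Hence $\mathbb E_QN=\mathbb E_PN=H(s_0)$. Since $\mathbb E_Q[NL]\le\mathbb E_PN$,
$$\mathbb E_Q[N\ell(L)]\le H(s_0)\le1-\delta+\xi.\tag{4}$$

*The action part.* Apply Lemma 1 with $\beta(s,a)=H(s,a)/H(s)-1$. We have $\log B\le Z$, and $\psi$ is nonnegative and affine in $\varphi$. Thus
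$$\mathbb E_Q[\psi(L)\log B]\le\mathbb E_Q[\psi(L)Z]=0.$$
Jensen's inequality gives $\mathbb E_Q[\psi(L);C]\le\mathbb E_Q\,g(L\mathbf 1_C)/\theta\le\xi/\theta$. Since $\log N=\log Y-\log B$, we obtain
$$\mathbb E_Q[\psi(L)\log N]\ge-\frac\xi\theta\log\frac1\xi.\tag{5}$$

Now apply Lemma 4 with $u=L$ and $x=N$, and take expectations. By (1), (4) and (5),
$$g(1/k)\le\mathbb E_Qg(L)\le1-\delta+\xi+\frac\xi\theta\log\frac1\xi .$$
Consequently,
$$R_f(\varepsilon,k)\le\frac{f(1/k)}{f(0)}+g(\varepsilon)\left(1+\frac1\theta\log\frac1{g(\varepsilon)}\right).$$
The last term tends to zero with $\varepsilon$. ∎

## E Proof of Theorem 4

In this appendix we normalize $f'(1)=0$. Then $\Psi\ge0$, and for $p>0$ we have $\Psi(p,q)=0$ only when $q=p$.

Since $(f(u)/u)'=\varphi(u)/u^2$, the function $\varphi$ is affine only if $f(u)=a\,u\log u+b(u-1)$. So under our hypothesis $\varphi$ is not affine.

Assume $M>1$ and put $u_*=1/(2M)$. Choose $0<u_1<u_*$ and $u_3>1$ such that $\varphi$ is not affine on $[u_1,u_3]$. Then choose $u_2\in(u_1,u_3)$ such that the three points $e_m=(u_m,\varphi(u_m))$ are not collinear. Let $\Delta$ be the open triangle that they span.

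**Step 1: a labeled tree.** We build a planar martingale whose steps along one branch are parallel to the axes, in the manner of the bi-martingales of [15].

The set $\Delta$ is open and connected, and it meets the vertical lines $u=1$ and $u=u_*$. It therefore contains a finite sequence $x_0,\dots,x_{n-1}$ that goes from the first line to the second by horizontal and vertical steps. Append $x_n=(u_*,\varphi(u_*))$ by a last vertical step, possibly of length zero. This point need not lie in $\Delta$.

For each $j<n$, openness lets us write
$$x_j=\lambda_jx_{j+1}+(1-\lambda_j)y_j\qquad\text{with }\lambda_j\in(0,1),\ y_j\in\Delta.$$
Write $y_j=\sum_{m=1}^3\mu_{jm}e_m$ with positive weights summing to one.

Form a tree with root $x_0$, treating nodes as distinct even if their labels coincide. Node $x_j$ has children $x_{j+1}$ and $y_j$, with probabilities $\lambda_j$ and $1-\lambda_j$. Node $y_j$ has three leaf children labeled $e_m$, with probabilities $\mu_{jm}$. Denote these transition probabilities, and the resulting distribution on leaves, by $q^\circ$.

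Write the label of node $v$ as $(U(v),V(v))$. Each internal label is the $q^\circ$-average of its children's labels, and $V=\varphi(U)$ at every leaf.

**Step 2: a constrained imitation problem.** Turn the tree into an MDP. If the step out of $x_j$ is vertical, then $x_j$ has a single action, with transition probabilities $q^\circ$. Every other internal node has one action for each child, leading to that child. The only crash state is $x_n$.

At a decision node $v$, demonstrator 1 chooses child $v'$ with probability $q^\circ(v'|v)U(v')/U(v)$. These probabilities sum to one. Since $U(x_0)=1$ and $U$ does not change at single-action nodes, this demonstrator's distribution on leaves is
$$p(v)=q^\circ(v)U(v)>0 .$$
Let $q_\pi$ be the leaf distribution of a policy started at $x_0$, and put $J(\pi)=D_f(p,q_\pi)$ and $J^\circ=D_f(p,q^\circ)<\infty$.

We claim that *if $\pi(m|y_j)=\mu_{jm}$ for all $j$ and $m$, then $J(\pi)\ge J^\circ$, with equality only if $q_\pi=q^\circ$.*

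Indeed, such a policy can differ from $q^\circ$ only at nodes $x_j$ with a horizontal step. Both children of such a node have the same value of $V$ as the node itself. So $V$ is a martingale under $\pi$, and $\sum_vq_\pi(v)V(v)=V(x_0)$, where the sum is over leaves. For each leaf, $\Psi(p(v),\cdot)$ is strictly convex and has derivative $-\varphi(U(v))=-V(v)$ at $q^\circ(v)$. Therefore
$$J(\pi)-J^\circ\ge-\sum_v\big(q_\pi(v)-q^\circ(v)\big)V(v)=0,$$
with equality only if $q_\pi=q^\circ$. This proves the claim.

**Step 3: a second demonstrator enforces the constraint.** Add an initial state $s_0$ with actions 1 and 2, at which demonstrator $i$ plays $i$. Action 1 leads to $x_0$ with probability $\eta\in(0,\frac12)$, and otherwise ends safely. Action 2 leads to a uniformly random $y_j$, where demonstrator 2 chooses action $m$ with probability $\mu_{jm}$. Give each demonstrator weight $\frac12$.

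With $b=\pi(1|s_0)$, homogeneity of $\Psi$ gives
$$D_f(P,Q)=(1-\eta)\,\Psi\big(\tfrac12,b\big)+\frac1n\sum_{j,m}\Psi\big(\tfrac12\mu_{jm},(1-b)\pi(m|y_j)\big)+\eta\sum_v\Psi\big(\tfrac12p(v),b\,q_\pi(v)\big).$$
All three terms are nonnegative. Taking $b=\frac12$ and following $q^\circ$ costs $\eta J^\circ/2$. So optimal policies exist, and for any of them each term is at most $\eta J^\circ/2$.

Let $\pi$ be any limit point of optimal policies as $\eta\to0$. By lower semicontinuity, the first two terms force $b=\frac12$ and $\pi(m|y_j)=\mu_{jm}$. The third term, divided by $\eta$, then gives $J(\pi)\le J^\circ$. By Step 2, $q_\pi=q^\circ$.

It follows that along any choice of optimal policies $\pi_\eta$,
$$\frac{Q(C)}{P(C)}=\frac{\pi_\eta(1|s_0)\,q_{\pi_\eta}(x_n)}{\frac12\,p(x_n)}\longrightarrow\frac{q^\circ(x_n)}{p(x_n)}=\frac1{u_*}=2M .$$
For small enough $\eta$, every optimal policy therefore has $Q(C)>M\,P(C)>0$. The final assertion of the theorem follows from this and from $R_{f_1}(\varepsilon,k)=\varepsilon$. ∎
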